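# Causal Bandits: The Price of Ignoring the Reward Signal

Claude

*Autonomous unpublished manuscript*

**Abstract.** The original algorithms for causal bandits choose their experiments without looking at the rewards. We determine how much this can cost when the causal model is known. If any strategy reaches simple regret $\varepsilon\ge 1/n$ in $n$ rounds, then a fixed design with truncated importance weights reaches $O(\varepsilon)$ in $O(\varepsilon n^2)$ rounds, however many interventions there are. This is tight up to constants. Up to a factor polynomial in $b$ and $\log n$, it remains tight for learners that may inspect the rewards $b$ times. We also show that an adaptive rate of $T^{-1/2}$ guarantees a fixed-design rate of $T^{-1/3}$, and that the exponent $1/3$ cannot be improved.

## 1 Introduction

In a causal bandit, the variables observed after one intervention carry information about other interventions. Lattimore, Lattimore and Reid (2016), henceforth LLR, exploit this on general graphs by drawing all $T$ interventions from a single distribution $\eta$ and reweighting the results. Their simple regret is
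$$O\Big(\sqrt{m(\eta)\log(2T|\mathcal A|)/T}\Big),$$
where $\mathcal A$ is the action set and $m(\eta)$ bounds the second moment of the weights. They conjecture that the best choice of $\eta$ is nearly minimax optimal. They also propose using the rewards to eliminate actions in phases, but expect no minimax gain from it.

When interventions can set many variables, $\log|\mathcal A|$ can be as large as the number of variables, and the rewards become much more useful. Suppose an agronomist must choose one of $d$ crop varieties, together with a plan that says whether to irrigate in each of $d$ kinds of weather. She can also impose one kind of weather on randomly chosen seed in a greenhouse.

To write a good plan for a variety, she must see it in most kinds of weather. To learn how well its best plan would do, a few random kinds of weather suffice. She can therefore rank the varieties first and then study the winner, using about $d$ trials. If all trials are scheduled in advance, she needs about $d^2$. Can the gap be worse than this? Do a few stages of experimentation always close it?

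**Contributions.** Both answers are no.

In §3 we formalise the example as the *grid bandit*. Two phases give regret $\tilde O(\sqrt{d/T})$, while every strategy that samples without looking at rewards suffers $\Omega(\min\{1,d/\sqrt T\})$. LLR's algorithm therefore misses the minimax regret by a factor polynomial in the number of variables, for every choice of $\eta$ and truncation.

In §4 we show that, on any model, $n$ adaptive rounds with regret $\varepsilon$ can be replaced by $O(\varepsilon n^2)$ rounds of a fixed design. We give a matching lower bound and extend it to learners with many phases. We then deduce the sharp exponent $1/3$.

**Related Work.** The closest result is by Maiti, Xu and Jamieson (2026), who give the first polynomial gap between adaptive and fixed designs for $\varepsilon$-best arm identification in linear bandits. On a union of $k$ balls of dimension $d$, the two sample complexities are roughly $kd+d^2$ and $kd^2$, so the gap is at most a $3/2$ power. The grid bandit uses their idea of estimating the value of a group of actions before searching within it. Their model has no post-action observations. For causal bandits we obtain exponent $2$, a matching converse including the dependence on $\varepsilon$, and a lower bound for many phases. For unstructured bandits the gap is only logarithmic (Even-Dar et al., 2002).

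Eldowa et al. (2024) study our observation model under the name mediator feedback. They bound cumulative regret, with gaps logarithmic in the number of actions.

For convex model classes, Chen et al. (2024) characterise sample complexity up to polynomial factors, using the decision-estimation coefficient and a fractional covering number. Our Lemma 6 is a two-point argument in that tradition, and our shortlist plays the role of their cover. Their upper bound uses an adaptive algorithm.

Quadratic adaptivity gaps also occur in testing dense graphs (Goldreich and Trevisan, 2003; Goldreich and Wigderson, 2021). We borrow two further tools. Multilevel Monte Carlo (Giles, 2008) was applied to expectations of maxima by Giles and Goda (2019). Pointer chasing is the standard way to force many rounds of interaction (Nisan and Wigderson, 1993; Canonne and Gur, 2017). The difficulty here is to encode it in expected rewards that are linear in a completely arbitrary reward function.

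## 2 Problem Setup

The reward $Y\in\{0,1\}$ is a childless node of a causal graph whose variables take finitely many values. We call the joint value $Z\in\mathcal Z$ of its parents the *outcome*. Each action $a$ in a finite set $\mathcal A$ induces a distribution $P_a$ on $\mathcal Z$. Everything is known except the function $r(z)=\mathrm P\{Y=1\mid Z=z\}$, which is arbitrary. Writing $Pf=\sum_zP(z)f(z)$, the expected reward of $a$ is $\mu_a=P_ar$.

In each round the learner picks an action and observes all variables. Variables other than $Z$ and $Y$ can be simulated from $(a,Z)$, so we identify a *model* with the family $(P_a)$. Every finite family arises from the graph $X\to Z\to Y$ with actions $do(X=a)$. For a distribution $\eta$ on $\mathcal A$, LLR set
$$Q=\sum_a\eta_aP_a,\qquad m(\eta)=\max_a\sum_z\frac{P_a(z)^2}{Q(z)},$$
and write $\eta^*$ for the minimiser of $m$.

After at most $T$ rounds the learner recommends an action $\hat a$. The minimax simple regret is
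$$R_T=\min_{\text{strategies}}\ \max_r\ \Big(\max_a\mu_a-\mathbb E\,\mu_{\hat a}\Big).$$

A strategy has *$b$ phases* if it sees each outcome at once but sees rewards only on request. It may request all rewards gathered so far at most $b$ times, at moments of its choosing, and it stops intervening after the last request. We write $R^{(b)}_T$ for the minimax regret over such strategies.

A *fixed design* draws its actions independently from one distribution $\eta$, so it has one phase. Both of LLR's algorithms have one phase.

Throughout, $[d]=\{1,\dots,d\}$, and $c,C$ are positive absolute constants that may change from line to line.

## 3 Regret Bounds for the Grid Bandit

Let $d=2^\ell$ with $\ell\ge1$. The root variables are $I,J\in[d]$ and $W_1,\dots,W_d\in\{\pm1\}$, all independent and uniform. A further variable is $S=W_J$, and the parents of $Y$ are $(I,J,S)$. In the example, $I$ is the variety, $J$ the weather and $W$ the plan. There are two kinds of action:

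- *row actions* $do(I=i,W=\sigma)$, for $i\in[d]$ and $\sigma\in\{\pm1\}^d$;
- *column actions* $do(J=j)$, for $j\in[d]$.

The uniform distribution on row actions makes $Q$ uniform and gives $m(\eta)=2d$. LLR's bound is then $O(\sqrt{d(d+\log T)/T})$.

**The Grid Algorithm.** The best action in row $i$ has expected reward
$$v_i=\frac1d\sum_jg_{ij},\qquad g_{ij}=\max_s r(i,j,s).$$
We estimate all the $v_i$ together by measuring many columns roughly and a few columns precisely.

To *measure column $j$ at precision $u\ge1$*, play $do(J=j)$ for $2du$ fresh rounds and set
$$\hat r(i,j,s)=\min\Big\{1,\ \frac1u\sum_tY_t\mathbf 1\{Z_t=(i,j,s)\}\Big\},\qquad G_i(j,u)=\max_s\hat r(i,j,s).\tag{1}$$
For $u<1$, play nothing and set $G_i(j,u)=0$.

> **Algorithm A.** Let $N\ge1$ be the largest power of two with $3d(\ell+2)N\le T$. If there is none, return any action. Put $N_k=2^kN/d$.
>
> 1. Measure every column at precision $N_0$.
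> 2. For $k=1,\dots,\ell$, draw $d/2^k$ independent uniform columns $j_{k,e}$. Measure each at precisions $N_k$ and $N_{k-1}$.
> 3. Play each column action $N$ more times, with average reward $\hat\mu_j$.
> 4. Let $\hat\imath$ maximise
> $$\hat v_i=\frac1d\sum_jG_i(j,N_0)+\sum_{k=1}^{\ell}\frac{2^k}{d}\sum_{e=1}^{d/2^k}\big(G_i(j_{k,e},N_k)-G_i(j_{k,e},N_{k-1})\big).$$
> 5. In row $\hat\imath$, play each of the two constant plans $dN$ times. From these rounds compute $\hat r(\hat\imath,j,s)$ as in (1) with $u=N$, and let $\hat\sigma_j$ maximise it over $s$.
> 6. Return $do(I=\hat\imath,W=\hat\sigma)$ if $\hat v_{\hat\imath}\ge\max_j\hat\mu_j$. Otherwise return the column with the largest $\hat\mu_j$.

**Theorem 1.** *Algorithm A has two phases. For every $T$ and $r$, its simple regret is at most $C\sqrt{d\ell^3/T}$.*

**Theorem 2.** *For every $T$, the grid bandit has $R^{(1)}_T\ge\frac1{12}\min\{1,d/\sqrt T\}$.*

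The proofs are in §6 and §7. On this model the factor $\log|\mathcal A|\asymp d$ in LLR's bound is necessary for every one-phase strategy. One intermediate look at the rewards reduces it to $\log^3d$.

## 4 Regret Bounds for General Graphs

We now turn an arbitrary strategy into a fixed design. Let $\pi$ use exactly $n$ rounds and have regret at most $\varepsilon$ for every $r$, where $\varepsilon\ge1/n$.

Let $\eta_a$ be the expected fraction of rounds in which $\pi$ plays $a$ when $r\equiv1/2$. This depends only on $\pi$ and the model. Put
$$Q=\sum_a\eta_aP_a,\qquad\delta=40\varepsilon,\qquad B=\delta n,\qquad\rho_a(z)=\min\Big\{\frac{P_a(z)}{Q(z)},\,1+B\Big\},$$
with $\rho_a(z)=1+B$ where $Q(z)=0$. We may assume $\delta\le1/2$, as Theorem 3 below is otherwise trivial.

Lemma 7 will show that truncation removes at most $\delta$ of the mass of $P_a$. Hence
$$P_a=(1-\delta)H_a+\delta H'_a,\tag{2}$$
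where $H_a$ is the distribution proportional to $Q(z)\rho_a(z)$ and $H'_a$ is another known distribution. We can simulate a round from $H_a$ by rejection sampling. For a round from $H'_a$ we have no reward, so we try both values.

> **Algorithm B.**
>
> 1. Draw $T$ actions from $\eta$. Split the observations into two halves, and call the first half the *stream*.
> 2. Mark each $t\in[n]$ independently with probability $\delta$. Let $K$ be the number of marks.
> 3. For each $y\in\{0,1\}^K$, simulate $\pi$. All runs share their random seeds and start at the beginning of the stream. When $\pi$ plays $a$:
>    - in an unmarked round, read unused pairs $(Z,Y)$ from the stream, accepting each with probability $\rho_a(Z)/(1+B)$, and give $\pi$ the first accepted pair;
>    - in the $k$th marked round, give $\pi$ an outcome drawn from $H'_a$ and the reward $y_k$.
> 4. Let $\mathcal L$ be the set of actions recommended by these runs. A run that exhausts the stream recommends an arbitrary action.
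> 5. Return the $a\in\mathcal L$ that maximises $\sum_tY_t\rho_a(Z_t)$ over the second half.
>
> If $\log(2|\mathcal A|)\le\varepsilon n$, skip steps 2–4, take $\mathcal L=\mathcal A$, and use all observations in step 5.

**Theorem 3.** *Suppose a model has $R_n\le\varepsilon$, where $\varepsilon\ge1/n$. Then the fixed design of Algorithm B has simple regret at most $132\varepsilon$ for every $r$, provided that*
$$T\ge1300\,n\min\{\varepsilon n,\ \log(2|\mathcal A|)\}.$$

The proof is in §8. Read in the other direction, the theorem converts any fixed-design lower bound, on any graph, into a lower bound for all strategies.

The next result shows that $\varepsilon n^2$ is the right order, and that additional phases do little in the worst case.

**Theorem 4.** *Let $b,M\ge1$ and $n\ge3$ be integers. Put $\lambda=(2M)^C$ if $b=1$ and $\lambda=(2Mb\log n)^C$ otherwise, where $C$ is a large absolute constant. Whenever $\lambda/n\le\varepsilon\le1/\lambda$, there is a model with*
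$$R_n\le\varepsilon\qquad\text{and}\qquad R^{(b)}_T\ge M\varepsilon\quad\text{for all }T\le\varepsilon n^2/\lambda.$$

The proof is in §9. For example, take $b=M=\lceil n^\alpha\rceil$ for a small $\alpha>0$, and $\varepsilon=1/\lambda$. A learner with $n^\alpha$ phases and $n^{2-O(\alpha)}$ rounds then has at least $n^\alpha$ times the regret of a fully adaptive learner with only $n$ rounds.

**Rates in the Horizon.** Guarantees for causal bandits usually have the form $\sqrt{\kappa/T}$ for all $T$. We can say how much of such a guarantee survives in a fixed design.

**Theorem 5.**

*(a) If $\kappa\ge1$ and $R_T\le\sqrt{\kappa/T}$ for all $T$, then for every $T$ some fixed design has worst-case regret at most $C(\kappa^2/T)^{1/3}$.*

*(b) For every $T_{\max}$ there is a model with $m(\eta^*)\le4$ such that*
$$R_T\le\frac{C}{\sqrt T}\ \text{ for all }T,\qquad R^{(1)}_T\ge\frac{c}{T^{1/3}\log^4T}\ \text{ for }2\le T\le T_{\max}.$$

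The proof is in §10.

## 5 Discussion & Future Work

Theorem 3 supports LLR's belief in importance sampling whenever $\log|\mathcal A|$ is negligible, although our $\eta$ need not minimise $m(\eta)$. For exponentially large action sets the belief fails, and Theorems 3 and 4 give the exact order of the worst loss in sample size.

**Several Phases at All Horizons.** Theorem 4 concerns one accuracy at a time. Its adaptive strategy uses actions that are informative but almost irrelevant as recommendations at that accuracy. We do not know the exponent in Theorem 5 for $b\ge2$, where the adaptive guarantee must hold at every horizon.

**Computation.** Algorithm B needs a good adaptive strategy as input and enumerates $2^K$ runs, so Theorem 3 is a statement about samples only. It would be useful to know when a shortlist can be built efficiently.

**Logarithmic Factors.** We have not determined the optimal powers of the logarithms in Theorems 1 and 5, or the optimal dependence on $b$ in Theorem 4.

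## 6 Proof of Theorem 1

Here and later we use the standard maximal inequality. If $X_1,\dots,X_k$ are centred and subgaussian with variance proxy $v$, then
$$\mathbb E\max_i|X_i|\le\sqrt{2v\log(2k)}.\tag{3}$$

If $T<3d(\ell+2)$, the theorem is trivial. Otherwise steps 1, 2, 3 and 5 use at most $2dN$, $3\ell dN$, $dN$ and $2dN$ rounds, which is at most $T$ in total. Only the actions in step 5 depend on rewards, so there are two phases.

The sum in (1) is binomial with mean $u\,r(i,j,s)\le u$, and the clipped estimate has error at most one. Bernstein's inequality therefore gives, for all $x\ge0$,
$$\mathrm P\{|\hat r(i,j,s)-r(i,j,s)|\ge x\}\le2e^{-ux^2/3},\qquad\mathrm P\{|G_i(j,u)-g_{ij}|\ge x\}\le4e^{-ux^2/3}.\tag{4}$$
The second bound holds trivially for $u<1$ as well.

The expectation of $\hat v_i$ telescopes to $\frac1d\sum_j\mathbb EG_i(j,N)$. By (4), this is within $C/\sqrt N$ of $v_i$.

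For fixed $i$, the summands of $\hat v_i$ are independent. After centring, each $G_i(j,N_0)$ has variance proxy $C/N_0$. In a difference at level $k$, both terms concern the same column, so $g_{ij}$ cancels. By (4), the centred difference has variance proxy $C/N_k$, including the randomness of the column.

Level $k$ averages $d/2^k$ terms, so it contributes $C2^k/(dN_k)=C/N$. Thus $\hat v_i-\mathbb E\hat v_i$ has variance proxy $C\ell/N$. Applying (3) to these estimates and to the $\hat\mu_j$ gives
$$\mathbb E\max\Big\{\max_i|\hat v_i-v_i|,\ \max_j|\hat\mu_j-\mu_{do(J=j)}|\Big\}\le\frac{C\ell}{\sqrt N}.$$
The choice among the rows and columns loses at most twice this maximum.

The counts in step 5 are binomial with mean $Nr(\hat\imath,j,s)$, so (4) applies to them too. The plan $\hat\sigma$ therefore falls short of $v_{\hat\imath}$ by at most $C/\sqrt N$ in expectation. The result follows from $N\ge T/(6d(\ell+2))$. ∎

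## 7 Proof of Theorem 2

Let $\Delta=\min\{1/4,d/\sqrt{32T}\}$. Draw $i^*\in[d]$ and $\xi\in\{\pm1\}^d$ independently and uniformly, and set
$$r(i,j,s)=\tfrac12+\Delta s\xi_j\mathbf 1\{i=i^*\}.$$
The action $(i^*,\sigma)$ has mean $\frac12+\frac\Delta d\sum_j\sigma_j\xi_j$. All other actions have mean $\frac12$. The optimum is $\frac12+\Delta$.

For a one-phase strategy, the seed, actions and outcomes are jointly independent of $(i^*,\xi)$. Condition on them and on $i^*$, and let $T_{ij}$ count the rounds with $(I,J)=(i,j)$.

Let $\bar\xi_j$ be the posterior mean of $\xi_j$ once the rewards are revealed. The conditional expectation of $|\bar\xi_j|$ equals the total variation distance between the laws of the $T_{i^*j}$ relevant rewards under $\xi_j=1$ and under $\xi_j=-1$. Each reward contributes KL divergence
$$2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2.$$
By Pinsker's inequality, the distance is at most $\Delta\sqrt{8T_{i^*j}}$.

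No action has posterior mean above $\frac12+\frac\Delta d\sum_j|\bar\xi_j|$. Since $\sum_{i,j}T_{ij}\le T$, Jensen's inequality gives
$$\mathbb E\mu_{\hat a}\le\frac12+\frac{\Delta^2\sqrt{8T}}d\le\frac12+\frac\Delta2.$$
The regret averaged over the prior is at least $\Delta/2\ge\frac1{12}\min\{1,d/\sqrt T\}$. ∎

The proof used no property of the outcomes other than their independence from $(i^*,\xi)$. It remains valid if further actions are available for sampling.

## 8 Proof of Theorem 3

We need three lemmas. The first two show that the design of $\pi$ on pure noise already covers every action. Note that $B\ge40$.

**Lemma 6.** *If $|f|\le1$ and $Q(f^2)\le1/n$, then $P_af-Qf\le\delta$ for all $a$.*

*Proof.* Let $\mathrm P_0$ be the law of the interaction with $\pi$ under $r\equiv\frac12$, and let $\mathrm P_\pm$ be its law under $r=\frac12\pm f/4$. A round with outcome $z$ contributes KL divergence
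$$-\tfrac12\log\big(1-f(z)^2/4\big)\le f(z)^2/6.$$
By the chain rule, $\mathrm{KL}(\mathrm P_0,\mathrm P_\pm)\le nQ(f^2)/6\le1/6$. Both total variation distances are therefore below $0.29$.

Let $E_+$ be the event that $P_{\hat a}f<\max_aP_af-20\varepsilon$. Let $E_-$ be the event that $P_{\hat a}f>\min_aP_af+20\varepsilon$. On $E_\pm$ the recommendation has gap more than $5\varepsilon$ under the corresponding reward function. Markov's inequality gives $\mathrm P_\pm(E_\pm)\le1/5$, so $\mathrm P_0(E_\pm)<1/2$.

Hence some recommendation avoids both events, which gives $\max_aP_af-\min_aP_af\le40\varepsilon$. Finally, $Qf\ge\min_aP_af$. ∎

**Lemma 7.** *For every $a$, the function $w_a=\rho_a-1$ satisfies*
$$\frac{Q(w_a^2)}B+\sum_z\big(P_a(z)-Q(z)\rho_a(z)\big)\le\delta.$$

*Proof.* Call the left side $g$. All its terms are nonnegative. Let $f=w_a/B$, so that $|f|\le1$. Considering the cases $w_a(z)<B$ and $w_a(z)=B$ separately shows that
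$$(P_a(z)-Q(z))f(z)=Q(z)w_a(z)^2/B+P_a(z)-Q(z)\rho_a(z).$$
Thus $P_af-Qf=g$ and $Q(f^2)\le g/B$.

Suppose $g>\delta$. Then $f'=\sqrt{\delta/g}\,f$ has $Q(f'^2)\le\delta/B=1/n$, while $P_af'-Qf'=\sqrt{\delta g}>\delta$. This contradicts Lemma 6. ∎

In particular $\sum_zQ(z)\rho_a(z)\ge1-\delta$. So $(1-\delta)H_a\le P_a$ pointwise, which justifies (2).

**Lemma 8.** *If the stream has length at least $16Bn$, then $\max_a\mu_a-\mathbb E\max_{a\in\mathcal L}\mu_a\le2\varepsilon$.*

*Proof.* Extend the stream indefinitely. Consider an *ideal run* with the same marks and seeds, in which a marked round with outcome $z$ receives a fresh Bernoulli$(r(z))$ reward.

An unmarked round starts reading the stream at a stopping time. Given the past, it therefore yields $Z\sim H_a$ and $Y\sim\mathrm{Bernoulli}(r(Z))$. The mark of each round is independent of the earlier rounds. By (2), the ideal run has the law of a real interaction, so its expected regret is at most $\varepsilon$.

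Each pair read is accepted with conditional probability at least $(1-\delta)/(1+B)\ge1/(4B)$. The probability that the ideal run passes the end of the actual stream is thus at most $\mathrm P\{X<n\}$ for a binomial $X$ with mean at least $4n$. By Chernoff's bound, this is at most $e^{-n}\le\varepsilon$.

Outside this event, the ideal run coincides with the run whose $y$ is its sequence of marked rewards. Its recommendation then lies in $\mathcal L$. ∎

*Proof of Theorem 3.* Suppose step 5 uses $T'$ observations. They are independent of $\mathcal L$, on which we condition. Subtracting $\sum_tY_t$ from every score does not change the maximiser. So step 5 maximises the empirical mean $\bar X_a$ of $X_a=Yw_a(Z)$.

By Lemma 7,
$$\mu_a-Qr-\delta\le\mathbb EX_a\le\mu_a-Qr,\qquad|X_a|\le B,\qquad\mathbb EX_a^2\le\delta B.$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\exp(\pm(X_a-\mathbb EX_a)/B)\le e^{\delta/B}$. Bounding the maximum of the exponentials by their sum and using Jensen's inequality gives
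$$\mathbb E\max_{a\in\mathcal L}|\bar X_a-\mathbb EX_a|\le\delta+\frac{B\log(2|\mathcal L|)}{T'}.$$
The expected loss relative to the best member of $\mathcal L$ is therefore at most
$$3\delta+\frac{2B\log(2|\mathcal L|)}{T'}.\tag{5}$$

If $\log(2|\mathcal A|)\le\varepsilon n$, then $\mathcal L=\mathcal A$ and $T'\ge1300n\log(2|\mathcal A|)$. In this case (5) is below $121\varepsilon$.

Otherwise both halves have length at least $640\varepsilon n^2=16Bn$. Also $\mathbb E\log(2|\mathcal L|)\le\mathbb EK+1\le2B$. So (5) has expectation at most $3\delta+\delta/4=130\varepsilon$, and Lemma 8 adds $2\varepsilon$. ∎

## 9 Proof of Theorem 4

We use two Chernoff bounds for a binomial variable $X$. If $\mathbb EX\ge2k$, then $\mathrm P\{X<k\}\le e^{-k/4}$. If $\mathbb EX\le k/2$, then $\mathrm P\{X>k\}\le e^{-k/6}$.

### 9.1 Mixtures and probes

The *mixture* of models $\mathcal M_1,\dots,\mathcal M_K$ with weights $\delta_k$, where $\sum_k\delta_k\le1$, is defined as follows. An action is a tuple $(a_1,\dots,a_K)$ with one action from each model. With probability $\delta_k$ the outcome is $(k,Z)$, where $Z\sim P_{a_k}$. Otherwise it is a dummy outcome. Regret in the mixture is the weighted sum of the regrets in the components.

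**Lemma 9.** *In the mixture, the following hold.*

*(a) For nonnegative integers $n_k\le\delta_kT/2$, we have $R_T\le\sum_k\delta_k\big(R_{n_k}(\mathcal M_k)+e^{-n_k/4}\big)$.*

*(b) For an integer $n'\ge2\delta_kT$, we have $R^{(b)}_T\ge\delta_k\big(R^{(b)}_{n'}(\mathcal M_k)-e^{-n'/6}\big)$.*

*Proof.* For (a), run an optimal strategy for each component, advancing it whenever that component occurs. Component $k$ occurs fewer than $n_k$ times with probability at most $e^{-n_k/4}$.

For (b), set $r=0$ outside component $k$. A $b$-phase strategy for the mixture yields one for $\mathcal M_k$, because all other rounds can be simulated. Abort it if it needs more than $n'$ real rounds. This has probability at most $e^{-n'/6}$. ∎

Next, fix a model, an action $a_0$ and $\gamma\in(0,1)$. To *add probes* is to add, for each outcome $z$, an action that yields $z$ with probability $\gamma$ and otherwise draws from $P_{a_0}$. A probe has mean at most $\mu_{a_0}+\gamma$. Playing it until $z$ occurs gives a fresh Bernoulli$(r(z))$ sample, which we call a *query*.

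**Lemma 10.** *Suppose that, for every $r$, a procedure makes at most $q$ queries and has expected regret at most $\zeta$ among the original actions. Then the model with probes has $R_{n'}\le\zeta+\gamma+e^{-q/4}$ for $n'\ge2q/\gamma$.*

*Proof.* Probes raise the optimum by at most $\gamma$. Each round completes the current query with probability at least $\gamma$, so time runs out with probability at most $e^{-q/4}$. ∎

### 9.2 Reduction to one accuracy

**Proposition 11.** *There is an integer $\Gamma\ge100$, at most $CM$ if $b=1$ and at most $(CMb\log^2n)^2$ otherwise, with the following property. For every power of two $d\in[4,n]$ there are a model and $\gamma\in[1/\Gamma,1]$ such that*
$$R_{n_0}\le8\gamma\ \text{ for }n_0=d\Gamma^7,\qquad R^{(b)}_{n_1}\ge10M\gamma\ \text{ for }n_1=\lfloor d^2/24\rfloor.$$

*Proof of Theorem 4.* Increasing $\lambda$ weakens the theorem, so it suffices to treat $\lambda=\Gamma^{20}$. Let $d$ be the largest power of two not exceeding $\varepsilon n/(18\Gamma^7)$. Then $\Gamma^{12}\le d\le n$, and both $e^{-n_0/4}$ and $e^{-n_1/6}$ are at most $\gamma$.

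Take the mixture whose only component is the model of Proposition 11, with weight $\delta=\varepsilon/(9\gamma)\le1$. Since $\delta n/2\ge n_0$, Lemma 9(a) gives $R_n\le9\delta\gamma=\varepsilon$.

For $T\le\varepsilon n^2/\lambda$ we have
$$2\delta T\le\tfrac29(\varepsilon n)^2\Gamma^{-19}\le288\,d^2\Gamma^{-5}\le n_1.$$
Lemma 9(b) then gives $R^{(b)}_T\ge\delta(10M-1)\gamma\ge M\varepsilon$. ∎

It remains to prove Proposition 11.

### 9.3 One phase

Add probes to the grid bandit, with any $a_0$ and $\gamma=1/(132M)$. Replacing a recommended probe by $a_0$ loses at most $\gamma$. By §7,
$$R^{(1)}_{n_1}\ge\tfrac1{12}-\gamma\ge10M\gamma.$$

For the upper bound, form an ordinary bandit with $2d$ arms.

- To pull column $j$, query $(i,j,s)$ with $i$ and $s$ uniform. The mean is $\mu_{do(J=j)}$.
- To pull row $i$, choose $j$ uniformly, query each of $(i,j,\pm1)$ exactly $\gamma^{-2}$ times, and return the larger average. Each average has expected absolute error at most $\gamma/2$, so the mean lies in $[v_i,v_i+\gamma]$.

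For $k$ arms with rewards in $[0,1]$, median elimination uses $O(k\gamma^{-2}\log(1/\gamma))$ pulls and returns an arm within $\gamma$ of the best with probability at least $1-\gamma$ (Even-Dar et al., 2002). Run it on these arms.

If it returns a column, recommend that column. If it returns a row, query each of the row's $2d$ outcomes $\gamma^{-2}$ times and recommend the empirically best plan. This last step loses at most $\gamma$ in expectation.

The total expected regret is at most $4\gamma$, using at most $q=\lceil Cd\gamma^{-5}\rceil$ queries. Lemma 10 proves the proposition for $b=1$, with $\Gamma$ a large multiple of $M$. ∎

### 9.4 A model that needs many phases

The model has $d$ groups of actions, again called rows. We arrange that the value of a row depends on a pointer-chasing problem whose input is the reward function in that row. Write $d=2^\ell$ and put
$$L=2b(\ell+3),\qquad\Lambda=L(2\ell+1),\qquad D=d\Lambda,\qquad\beta=\frac1{160M\Lambda^2},\qquad\gamma=(\beta\Lambda)^2.$$
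Then $\beta=160M\gamma$, and $1/\gamma$ is an integer that is at most $(CMb\log^2n)^2$. Let $\Gamma$ be the largest value of $1/\gamma$ over the admissible $d$. On $\mathbb R^D$ we use the normalised inner product $\langle h,h'\rangle=\frac1D\sum_jh_jh'_j$ and its norm.

**Tables.** Read $x\in\{\pm1\}^D$ as a table of records indexed by $(l,v)\in[L]\times[d]$. Each record has $2\ell+1$ bits: a forward pointer in $[d]$, a backward pointer in $[d]$, and a label in $\{\pm1\}$.

A *chain* is a sequence of records $(1,v_1),\dots,(L,v_L)$ in which consecutive records point to each other. It is *odd* if the product of its labels is $-1$, and *even* otherwise. Distinct chains are disjoint. Let $p(x)$ be the number of odd chains divided by $d$.

Changing one bit affects only chains through one record, so it changes $p$ by at most $1/d$. Extend $p$ to $h\in[-1,1]^D$ by $p(h)=\mathbb Ep(x)$, where the $x_j$ are independent signs with means $h_j$. Then
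$$|p(h)-p(h')|\le\frac1d\sum_j|h_j-h'_j|\le\Lambda\|h-h'\|.\tag{6}$$

**Actions.** The outcomes are the triples $(i,j,s)\in[d]\times[D]\times\{\pm1\}$ and two symbols $\oplus,\ominus$. Define the cost
$$\phi(h)=\tfrac12\|h\|^2+\beta(1-p(h))\in[0,1].$$
For $i\in[d]$, $h\in[-1,1]^D$ and $\omega\in\{\phi(h),1\}$, the triple $a=(i,h,\omega)$ defines the distribution
$$P_a(i,j,s)=\frac{1+sh_j}{4D},\qquad P_a(\ominus)=\frac\omega2,\qquad P_a(\oplus)=\frac{1-\omega}2.$$
The allowed actions are the triples in which every $h_j$ is a multiple of $\gamma$. We add probes with parameter $\gamma$ and $a_0=(1,0,1)$.

For any $r$, let $\bar r_i$ be its average over row $i$, and put
$$\theta^i_j=\tfrac12\big(r(i,j,1)-r(i,j,-1)\big),\qquad\tau=r(\oplus)-r(\ominus).$$
Then
$$2\mu_{(i,h,\omega)}=\bar r_i+r(\oplus)+\langle h,\theta^i\rangle-\tau\omega.\tag{7}$$

Define a candidate $a_i=(i,h^i,\omega^i)$ in each row.

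- If $\tau>0$, let $h^i$ be $\theta^i/\tau$ clipped coordinatewise to $[-1,1]$, and let $\omega^i=\phi(h^i)$.
- If $\tau\le0$, let $h^i=\operatorname{sign}\theta^i$ and $\omega^i=1$.

**Lemma 12.** *For every $r$, each action in row $i$ has mean at most $\mu_{a_i}+\gamma/4$. Rounding $a_i$ gives an allowed action with mean at least $\mu_{a_i}-\gamma$.*

*Proof.* If $\tau\le0$, then $a_i$ is allowed and maximises (7) within its row.

If $\tau>0$, the better choice of $\omega$ is $\phi(h)$. The function $F(h)=\langle h,\theta^i\rangle-\frac\tau2\|h\|^2$ is $\tau$-strongly concave and is maximised over the cube at $h^i$. Writing $u=\|h-h^i\|$ and using (6),
$$2\big(\mu_{(i,h,\phi(h))}-\mu_{a_i}\big)=F(h)-F(h^i)+\tau\beta\big(p(h)-p(h^i)\big)\le\tau\Big(\beta\Lambda u-\frac{u^2}2\Big)\le\frac\gamma2.$$

To round, move each coordinate of $h^i$ by at most $\gamma$ to an allowed vector $h$, and take $\omega=\phi(h)$. This changes (7) by at most $\gamma/2+\gamma+\beta\Lambda\gamma\le2\gamma$. ∎

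### 9.5 The adaptive upper bound

Let $N=\lceil\gamma^{-2}\log(2|\mathcal Z|)\rceil$. For each outcome $z$, let $\hat r(z)$ be the average of $N$ queries. For the analysis, the whole array $\hat r$ is drawn in advance, but the learner pays only for the entries it reads. By (3), $\mathbb E\|\hat r-r\|_\infty\le\gamma$.

The learner reads $\hat r(\oplus)$ and $\hat r(\ominus)$, and then works with the candidates $a_i$ defined by $\hat r$. Any coordinate of $h^i$ can be computed from two entries.

It can draw an outcome from $P_{a_i}$ and evaluate $\hat r$ there by reading at most $2\Lambda+2$ entries. The only nontrivial step is to toss a coin with bias $\phi(h^i)$, which is done as follows.

1. Choose $j\in[D]$ and $v\in[d]$ uniformly.
2. Follow the pointers from record $(1,v)$ in a random table with means $h^i$, generating its bits only as needed. This uses at most $\Lambda$ bits.
3. Let $\chi$ indicate that an odd chain starts at $(1,v)$, so that $\mathbb E\chi=p(h^i)$. Toss a coin with bias $(h^i_j)^2/2+\beta(1-\chi)$.

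The learner estimates each $P_{a_i}\hat r$ from $N$ such draws. By (3), the expected maximum error is at most $\gamma$. It then reads all entries in the row with the largest estimate and returns that row's rounded candidate.

By Lemma 12, the expected regret with respect to $\hat r$, among the actions other than probes, is at most $\gamma/4+2\gamma+\gamma$. Passing from $\hat r$ to $r$ adds at most $2\gamma$, for a total below $6\gamma$.

At most $2+dN(2\Lambda+2)+2D\le7d\Lambda N$ entries are read, so $q=7d\Lambda N^2$ queries suffice. We have $\log(2|\mathcal Z|)\le\Lambda$ and $\Lambda\le\gamma^{-1/2}/160$. Hence
$$2q/\gamma\le56\,d\Lambda^3\gamma^{-5}\le d\Gamma^7.$$
Since also $e^{-q/4}\le\gamma$, Lemma 10 gives $R_{n_0}\le8\gamma$.

### 9.6 The lower bound for $b$ phases

**The instances.** To draw a random table, take independent uniform permutations $\psi_1,\dots,\psi_L$ of $[d]$. Set the pointers so that the records $(l,\psi_l(u))$, $l\in[L]$, form chain number $u$. The unused pointers in the first and last layers are set to a fixed value. Draw the labels uniformly, subject to every chain being even (an *even table*) or every chain being odd (an *odd table*).

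Given independent tables $x^1,\dots,x^d$, let
$$r(i,j,s)=\mathbf 1\{s=x^i_j\},\qquad r(\oplus)=\tfrac12,\qquad r(\ominus)=0.$$
Under $\mathrm P_0$ all tables are even. Under $\mathrm P_i$ only table $i$ is odd.

Here $\tau=\bar r_i=\frac12$ and $h^i=x^i$. So $a_i$ is allowed, and (7) gives
$$\mu_{a_i}=\tfrac58-\tfrac\beta4\big(1-p(x^i)\big).$$
Probes have mean at most $\frac14+\gamma$. By Lemma 12, under $\mathrm P_i$ every probe and every action in another row has gap at least $\beta/4-\gamma/4\ge\beta/8$.

Fix a $b$-phase strategy with at most $d^2/24$ rounds. Let $E_i$ be the event that it recommends an action of the form $(i,h,\omega)$. We will show that
$$\frac1d\sum_i\mathrm P_i(E_i)\le\frac12.\tag{8}$$
This gives regret at least $\beta/16=10M\gamma$, as required.

**Only a complete chain is informative.** Say that the outcome $(i,j,s)$ *touches* the record of table $i$ that contains bit $j$. At the end of each phase, reveal the contents and chain number of every touched record. This only helps the learner, because it determines all rewards except the independent fair coins at $\oplus$.

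Let $F_i$ be the event that every record of some chain in table $i$ is touched. Given the permutations, any set of labels that omits at least one from each chain is uniformly distributed, whether the table is even or odd. Every transcript outside $F_i$ therefore has the same probability under $\mathrm P_0$ and $\mathrm P_i$. It follows that
$$\mathrm P_i(E_i)\le\mathrm P_0(E_i)+\mathrm P_0(F_i).\tag{9}$$

**Completing a chain requires many guesses.** Call a touched record a *guess* if no neighbour on its chain was touched before the phase in which the record itself was first touched. Any other touched record has a neighbour that was first touched in an earlier phase. So every touched record lies within $b-1$ steps of a guess. A completely touched chain must then contain at least $L/(2b-1)\ge\ell+3$ guesses.

Work under $\mathrm P_0$ and fix a chain number $u$ in table $i$. At the end of a phase, the pointers revealed in earlier phases determine which newly touched records are guesses. Reveal the chain numbers of these guesses one at a time, before revealing any new contents.

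The labels, indexed by chain and layer, are independent of the permutations. At every step the permutations are therefore uniform subject to the values already revealed. Each touched record reveals at most one value of each $\psi_l$, and the position of the next guess is not among the revealed values in its layer.

Consider only the phases by whose end at most $d/3$ outcomes have fallen in row $i$. They contain at most $d/3$ guesses in table $i$. Each of these lies on chain $u$ with conditional probability at most $3/(2d)$. The probability that at least $\ell+3$ of them do so is at most
$$\binom{\lfloor d/3\rfloor}{\ell+3}\Big(\frac3{2d}\Big)^{\ell+3}\le2^{-\ell-3}=\frac1{8d}.$$

Let $T_i$ be the total number of outcomes in row $i$. A union bound over $u$ and Markov's inequality give
$$\mathrm P_0(F_i)\le\frac18+\frac{3\,\mathbb E_0T_i}d.$$
The events $E_i$ are disjoint and $\sum_iT_i\le d^2/24$. Averaging (9) over $i$ therefore bounds the left side of (8) by $\frac1d+\frac18+\frac18\le\frac12$. This completes the proof of Proposition 11. ∎

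## 10 Proof of Theorem 5

**(a)** Let $n=\lfloor(T/(1300\sqrt\kappa))^{2/3}\rfloor$. If $n=0$, the claim is trivial. Otherwise $\varepsilon=\sqrt{\kappa/n}$ satisfies $\varepsilon\ge1/n$ and $1300\varepsilon n^2\le T$. Theorem 3 gives regret at most $132\varepsilon\le C(\kappa^2/T)^{1/3}$.

**(b)** Take the mixture of the grid bandits with $d=2^k$ and weights $\delta_k=2^{-k}k^{-6}$, for $k=1,\dots,K$. Here $K\ge3$ is chosen so that $8^K\ge2T_{\max}$. Drawing a uniform row action in each component gives
$$m(\eta)\le1+\sum_k2^{k+1}\delta_k\le4.$$

For the upper bound, apply Lemma 9(a) with $n_k=\lfloor\delta_kT/2\rfloor$. If $n_k\ge1$, Theorem 1 bounds the $k$th term by
$$C\sqrt{\delta_k2^kk^3/T}=Ck^{-3/2}T^{-1/2}.$$
If $n_k=0$, the term is at most $2\delta_k\le2\sqrt{2\delta_k/T}$, which obeys the same bound. Summing over $k$ gives $R_T\le C/\sqrt T$.

For the lower bound, fix $2\le T\le T_{\max}$. Let $k\ge3$ be the least integer with $2\delta_kT\le4^k$, and note that $k\le K$. Lemma 9(b) with $n'=4^k$ and Theorem 2 give
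$$R^{(1)}_T\ge\delta_k\Big(\frac1{12}-e^{-64/6}\Big)\ge\frac{\delta_k}{24}.$$
If $k=3$, this is an absolute constant. Otherwise minimality gives $T\ge c\,8^kk^6$. Hence $k\le C\log T$ and $\delta_k\ge cT^{-1/3}k^{-4}$, which proves the claim. ∎
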